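\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Sy{\mathbb S}\def\bC{\mathbf C}
\def\cA{\mathcal A}\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cN{\mathcal N}
\def\cO{\mathcal O}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\cX{\mathcal X}\def\cY{\mathcal Y}
\DeclareMathOperator{\rk}{rank}\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sx}{sxdeg}\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\bf Semidefinite relaxation of three quadratic forms: blocks of order $\sqrt n$ suffice and are needed in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
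\maketitle

\begin{abstract}
This paper determines the order of the matrix size needed to write down the semidefinite relaxation of three quadratic forms. If real symmetric $n\times n$ matrices $C_i$ are simultaneously diagonalizable via congruence, or if there are only two of them, then the closed convex hull of the graph of $x\mapsto(x^TC_ix)_i$ can be described by linear matrix inequalities of size two. For three matrices, we prove that finitely many inequalities of size at most $10\lceil\sqrt n\rceil+5$ always suffice. We also construct triples for which some inequality must have size at least $\lfloor\sqrt n/1200\rfloor$, however many inequalities and auxiliary variables are used. For suitable instances of the two-trust-region subproblem, the same lower bound holds for every semidefinite relaxation of the epigraph that is at least as tight as Shor's. Both bounds are proved by studying a simultaneous block diagonalization via rectangular congruence that preserves positivity.
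\end{abstract}

\section{Introduction}

\textbf{Notations and preliminaries}.
We write $\Sy^n$ for the real symmetric $n\times n$ matrices and $\Sy^n_+$ for the positive semidefinite ones. For a tuple $C=(C_1,\ldots,C_m)$ in $\Sy^n$ and $\lambda\in\R^m$, put $\bC(\lambda)=\sum_i\lambda_iC_i$. Hermitian forms on $\C^n$ are regarded as real quadratic forms on $\R^{2n}$. Our object is the set
\[
\cS(C)=\{(x,z)\in\R^n\times\R^m:\ \lambda^Tz\ge x^T\bC(\lambda)x\ \text{ whenever }\bC(\lambda)\succeq0\}.
\]
By the bipolar theorem, it is the closure of $\{(x,(\tr C_iX)_i):X\succeq xx^T\}$, which is the convex hull of the graph of $x\mapsto(x^TC_ix)_i$. Up to this closure, Shor's relaxation of a quadratically constrained quadratic program (QCQP) with quadratic parts $C_i$ is a linear optimization problem over the intersection of $\cS(C)$ with a polyhedron. We use the following terms.
\begin{enumerate}[(i)]
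\item The tuple $C$ is \textit{simultaneously diagonalizable via congruence} (SDC) if all $P^TC_iP$ are diagonal for some nonsingular $P$.

\item A \textit{lift} of $\cT\subseteq\R^p$ is a description
\[
\cT=\{z:\ L_1(z,y)\succeq0,\ldots,L_N(z,y)\succeq0\ \text{ for some }y\}
\]
by affine real symmetric matrix functions $L_l$, called \textit{blocks}. The \textit{semidefinite extension degree} $\sx\cT$ is the least $s\ge1$ such that $\cT$ has a lift with all blocks of size at most $s$ \cite{Av}. The number of blocks and the length of $y$ are finite but unrestricted. Second-order cone representability means $\sx\cT\le2$.

\item The \textit{width} $w(\cA)$ of a set $\cA\subseteq\Sy^n_+$ is the least $k\ge0$ for which there are finitely many matrices $V_1,\ldots,V_N\in\R^{k\times n}$ such that every $A\in\cA$ can be written as
\begin{equation}\label{eq:width}
A=\sum_{l=1}^NV_l^TM_lV_l,\qquad M_l\in\Sy^k_+ .
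\end{equation}
Only the $M_l$ may depend on $A$. Thus $A=V^T\diag(M_1,\ldots,M_N)V$ for one rectangular matrix $V$. We write $w(C)$ for the width of the set of positive semidefinite matrices $\bC(\lambda)$.
\end{enumerate}
The width is a coordinate-free version of the factor width of \cite{BCPT}. The property $w\le k$ is preserved by congruence, restriction to a subspace, finite unions and nonnegative combinations. A single matrix has width at most one.

We need the following classical facts.

\begin{lemm}\label{lem:known}
\begin{enumerate}[\rm(i)]
\item {\rm(Rellich; see \cite{Ka})} If $B_0,B_1\in\Sy^n$, then $B_0+tB_1=\sum_i\mu_i(t)u_i(t)u_i(t)^T$ near $t=0$, with real analytic eigenvalues $\mu_i$ and real analytic orthonormal eigenvectors $u_i$.

\item {\rm(Helton--Vinnikov \cite{HV,LPR})} Let $f$ be a real ternary form of degree $d$ with $f(0,0,1)=1$. If $f(\lambda_0,\lambda_1,\cdot)$ has only real roots for all real $\lambda_0,\lambda_1$, then $f=\det(\lambda_2I-\lambda_0B_0-\lambda_1B_1)$ with $B_0,B_1\in\Sy^d$.

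\item {\rm(See \cite{LP})} Let $\mathcal E$ be a vector bundle on a smooth projective complex curve of genus $g$. Its subsheaves $\cN$ of given rank and degree form a projective scheme, the Quot scheme, with tangent spaces $\Hom(\cN,\mathcal E/\cN)$. The bundle $\mathcal E$ has a filtration, the Harder--Narasimhan filtration, whose quotients are semistable of decreasing slope (degree divided by rank). A semistable bundle has $h^0=0$ if its slope is negative, and $h^1=0$ if its slope exceeds $2g-2$.
\end{enumerate}
\end{lemm}

We also use the theorems of B\'ezout and Riemann--Roch, semialgebraic choice, and the generic smoothness of semialgebraic maps \cite{BCR}.

\medskip\noindent
\textbf{History of the problem}.
Hiriart-Urruty \cite{HU} asked for usable conditions for the SDC property. Answers were given in \cite{JL,NNLS,LN}, and in \cite{BMV} for complex symmetric matrices. In particular, Le and Nguyen \cite{LN} showed that a tuple is SDC exactly when the equations $C_iXC_j=C_jXC_i$ have a positive definite solution. Their paper ends with the problem of handling tuples that are not SDC, with QCQPs in mind.

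The benefit of the SDC property for a QCQP is that Shor's matrix inequality of size $n+1$ can be replaced by inequalities of size two without loss \cite{BdH,Lo}. For a QCQP with one constraint, hence two matrices, Jiang, Li and Wu \cite{JLW} obtained a second-order cone reformulation from the canonical form of a pair. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} obtained one whenever the set of convex Lagrange multipliers is polyhedral. Wang and Jiang \cite{WJ} diagonalize after adding variables, but they do not impose the positivity in \eqref{eq:width}, so the relaxation need not be preserved. For three matrices, a theorem of Scheiderer \cite{Sc2} implies that the cone $\{\lambda:\bC(\lambda)\succeq0\}$ and its dual are second-order cone representable. This covers problems with no linear terms, but not the set $\cS(C)$.

Lower bounds on block size begin with Fawzi's proof that $\sx\Sy^3_+=3$ \cite{Fa}. Averkov \cite{Av} proved $\sx\Sy^n_+=n$; see also \cite{Sa}. His method gives tuples of $m$ matrices with $\sx\cS(C)$ of order $\sqrt m$. For fixed $m$, we know of no earlier lower bound that grows with $n$. Nor do we know of an earlier upper bound $o(n)$ that holds for all triples.

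\medskip\noindent
\textbf{Contribution of the paper}.
We prove that
\[
\max_{C_1,C_2,C_3\in\Sy^n}\sx\cS(C_1,C_2,C_3)=\Theta(\sqrt n).
\]
For pairs, the corresponding maximum is $2$. The results are as follows.
\begin{enumerate}[$\bullet$]
\item For every tuple, $\sx\cS(C)=w(C)+1$ (Theorem \ref{theo:equiv}). This turns the question into one about congruence.

\item Every triple has $\sx\cS(C)\le10\lceil\sqrt n\rceil+5$ (Theorem \ref{theo:upper}). We do not bound the number of blocks.

\item If $k\ge1$ and $n\ge(1200k)^2$, then some triple containing the identity has $\sx\cS(C)\ge k+2$ (Theorem \ref{theo:lower}). These triples are special. However, once any bound is placed on the number of blocks, the obstruction holds on an open set of triples (Corollary \ref{coro:open}).

\item For the same $k$ and $n$, there is a two-trust-region subproblem such that every semidefinite relaxation of its epigraph that is at least as tight as Shor's has a block of size at least $k$ (Corollary \ref{coro:cdt}).
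\end{enumerate}

\noindent
\textbf{Construction of the paper}.
Section \ref{sec:upper} relates lifts to the width and proves the upper bound. Section \ref{sec:lower} constructs the triples for the lower bound. Section \ref{sec:end} lists remaining questions. Two auxiliary lemmas are proved in Appendix A.

\section{Lifts and block diagonalization via congruence}\label{sec:upper}

\subsection{An equivalent condition via the width}

The next lemma combines the factorization argument of Gouveia, Parrilo and Thomas \cite{GPT} with Scheiderer's idea of expanding a lift at a generic point \cite{Sc1}.

\begin{lemm}\label{lem:lift}
Let $\cT$ have a lift with $N$ blocks of size at most $k+1$, where $k\ge0$. Let $\cM\subseteq\R^n$ be a nonempty smooth semialgebraic manifold of codimension $c$, let $\varphi:\cM\to\cT$ be semialgebraic, and let $\cA\subseteq\Sy^n_+$. Suppose that for every $a\in\cM$ and $A\in\cA$ there is an affine function $\ell$, nonnegative on $\cT$, with
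\[
\ell(\varphi(x))=(x-a)^TA(x-a)\qquad(x\in\cM).
\]
Then $w(\cA)\le k+c$. If $c=0$, then $(k+1)N$ matrices $V_l$ suffice in \eqref{eq:width}.
\end{lemm}

\begin{proof}
Add the constant block $L_0=1$ and put $L=(L_0,\ldots,L_N)$. Let $\ell$ be affine and nonnegative on $\cT$. Regard $L$ and $\ell$ as linear maps on the span of the vectors $(1,z,y)$ with $(z,y)$ feasible. Let $v$ lie in this span, with $L(v)\succeq0$, and let $v_0$ be one of the spanning vectors. For $s\ge0$, the vector $v_0+sv$ is a positive multiple of a feasible vector. Hence $\ell(v)\ge0$. In particular, $\ell$ vanishes on $\ker L$, so it factors through $L$. Lemma \ref{lem:krein} gives matrices $Z_l\succeq0$ with
\[
\ell(z)=\sum_l\tr\big(Z_lL_l(z,y)\big)\qquad\text{for all feasible }(z,y).
\]

Choose a feasible $y(x)$ for $\varphi(x)$ semialgebraically. On some nonempty open subset of $\cM$ we have $L_l(\varphi(x),y(x))=G_l(x)G_l(x)^T$, where $G_l$ is smooth and has full column rank. Discard the blocks of rank zero, and fix $a$ in this subset. For $A\in\cA$ we obtain
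\[
(x-a)^TA(x-a)=\sum_l\|Z_l^{1/2}G_l(x)\|_F^2 .
\]
Taking $x=a$ shows that the range of $Z_l$ lies in $\ker G_l(a)^T$. This space has dimension at most $k$ and does not depend on $A$. Let $\Pi_l$ be the orthogonal projection onto it. Comparison of second-order terms gives
\[
h^TAh=\sum_l\ \sum_{g\text{ a column of }G_l}\|Z_l^{1/2}\,\Pi_l\,g'(a)h\|^2\qquad(h\in T_a\cM).
\]
The maps $\Pi_lg'(a)$ have rank at most $k$ and do not depend on $A$. At most $(k+1)N$ of them are nonzero. This proves \eqref{eq:width} on $T_a\cM$, say with matrices $V_l$.

Finally, write a vector of $\R^n$ as $(h,h')\in T_a\cM\times\R^c$. Completing the square writes the form $A$ as
\[
(h+Kh')^TA|_{T_a\cM}(h+Kh')+h'^TA'h',\qquad A'\succeq0.
\]
It is therefore a sum of positive semidefinite forms in the variables $(V_lh,h')$.
\end{proof}

\begin{theo}\label{theo:equiv}
For $C_1,\ldots,C_m\in\Sy^n$ and $k\ge0$, the following conditions are equivalent:
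\begin{enumerate}[\rm(i)]
\item $\sx\cS(C)\le k+1$;
\item $w(C)\le k$.
\end{enumerate}
\end{theo}

\begin{proof}
(i$\Rightarrow$ii). Apply Lemma \ref{lem:lift} with $\cM=\R^n$ and $\varphi(x)=(x,(x^TC_ix)_i)$. For $A=\bC(\lambda)\succeq0$, take $\ell(x,z)=\lambda^Tz-2a^TAx+a^TAa$.

(ii$\Rightarrow$i). Take $V_l$ as in \eqref{eq:width}. Let $\mathcal E$ be the span of the tuples $(\lambda,M)=(\lambda,M_1,\ldots,M_N)$ with $M_l\succeq0$ and $\bC(\lambda)=\sum_lV_l^TM_lV_l$. We claim that
\begin{equation}\label{eq:lift}
\begin{bmatrix}1&(V_lx)^T\\V_lx&Y_l\end{bmatrix}\succeq0\quad(1\le l\le N),\qquad
\lambda^Tz=\sum_l\tr(M_lY_l)\quad((\lambda,M)\in\mathcal E)
\end{equation}
is a lift of $\cS(C)$. The equations need only be imposed on a basis of $\mathcal E$. Since every $\bC(\lambda)\succeq0$ has a decomposition \eqref{eq:width}, conditions \eqref{eq:lift} imply $(x,z)\in\cS(C)$.

Conversely, let $(x,z)\in\cS(C)$. The functional $\lambda^Tz-x^T\bC(\lambda)x$ on $\mathcal E$ is nonnegative whenever all $M_l\succeq0$. Hence it vanishes when $M=0$, and so depends only on $M$. By Lemma \ref{lem:krein}, it equals $\sum_l\tr(M_lZ_l)$ with $Z_l\succeq0$. Take $Y_l=V_lxx^TV_l^T+Z_l$.
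\end{proof}

\subsection{Finding small blocks for three matrices}

We will approximate the largest eigenvalue of a pencil by a branch of an algebraic curve of degree $O(\sqrt n)$. Only $O(\sqrt n)$ eigenvalues can be closer to it than this branch, and those are treated separately.

\begin{theo}\label{theo:upper}
Every triple $C$ in $\Sy^n$ has $w(C)\le10\lceil\sqrt n\rceil+4$. Hence $\sx\cS(C)\le10\lceil\sqrt n\rceil+5$.
\end{theo}

\begin{proof}
Assume $n\ge2$ and put $\kappa=\lceil\sqrt n\rceil$. Pass to the span of the positive semidefinite matrices $\bC(\lambda)$, remove their common kernel, and apply a congruence. We may then assume $C=(I,P,Q)$. Put $B_\theta=P\cos\theta+Q\sin\theta$. Every positive semidefinite element of the span is a nonnegative combination of $I$ and a matrix $\mu_{\max}(B_\theta)I-B_\theta$. By compactness of the circle, it suffices to treat one-sided neighbourhoods of each $\theta$. Thus it suffices to bound the width of
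\[
A(t)=\mu(t)I-B(t)\qquad(0<t<\varepsilon)
\]
for some $\varepsilon>0$, where $B(t)=B_0+tB_1$ and $\mu(t)$ is its largest eigenvalue.

Take $\mu_i,u_i$ from Lemma \ref{lem:known}(i). For small $t>0$, the function $\mu$ is one of the $\mu_i$. Put $\gamma_i=\mu-\mu_i\ge0$ and $e_i=\ord\gamma_i$, where $\ord$ is the order at $t=0$ and $\ord0=\infty$. All estimates below refer to $t\to0^+$.

\medskip\noindent
\textit{Claim 1. There is a Puiseux branch $\nu(t)$ of an irreducible complex plane curve of degree $j\le2\kappa$ such that $\omega=\ord(\mu-\nu)>0$ and the set $\Delta=\{i:e_i>\omega\}$ has at most $\kappa$ elements.}

The polynomials of degree at most $2\kappa$ in two variables form a space of dimension greater than $2\kappa^2$. So one of them is nonzero and vanishes to order at least $2\kappa^2$ along $(t,\mu(t))$. One of its irreducible factors $f$, of degree $j$, then satisfies
\[
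\ord f(t,\mu(t))\ge\kappa j .
\]
Since $\kappa\ge2$, this factor is not a polynomial in $t$ alone. Among the Puiseux roots $\nu_h(t)$ of $f(t,\cdot)$, let $\nu$ maximize $\ord(\mu-\nu_h)$. The maximum $\omega$ is positive because $f(0,\mu(0))=0$ and $f(0,\cdot)\ne0$. If $\omega=\infty$, then $\Delta$ is empty.

For $i\in\Delta$ we have $\ord(\mu_i-\nu_h)=\ord(\mu-\nu_h)<\infty$ for all $h$. Hence $\kappa j\le\ord f(t,\mu_i(t))<\infty$. The functions $f(t,\mu_i(t))$, $1\le i\le n$, are the eigenvalues of the matrix $f(t,B(t))$, whose entries have degree at most $j$. The product of those that are not identically zero is, up to sign, a coefficient of its characteristic polynomial. It is therefore a nonzero polynomial in $t$ of degree at most $nj$. Thus $|\Delta|\kappa j\le nj$, which proves the claim.

\medskip\noindent
\textit{Claim 2. For each $l$ with $e_l<\infty$ there are real vectors $v_l(t)$, lying in a fixed subspace of dimension at most $5\kappa+2$, such that}
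\begin{equation}\label{eq:approx}
u_i(t)^Tv_l(t)=\delta_{il}+o(1)\sqrt{\gamma_i(t)/\gamma_l(t)}\qquad(1\le i\le n).
\end{equation}

Let $U(t)$ have as columns the $u_i(t)$ with $i\in\Delta$ and $e_i>e_l$. The correction
\begin{equation}\label{eq:correct}
v\longmapsto v-U(0)\big(U(t)^TU(0)\big)^{-1}U(t)^Tv
\end{equation}
makes $v$ orthogonal to these columns. The added vector lies in a fixed space of dimension at most $\kappa$.

If $e_l\ge\omega$, apply \eqref{eq:correct} to $u_l(0)$. The result is $u_l(t)+O(t)$, and it is orthogonal to every $u_i(t)$ with $e_i>e_l$. This gives \eqref{eq:approx}.

Now let $e_l<\omega$. Work on the normalization of the projective curve $f=0$. There $t$ and $\nu$ are rational functions whose poles are bounded by the divisor $D_\infty$ at infinity, of degree $j$. Let $p$ be the centre of the chosen branch. Choose a divisor $E$ with $h^0(E)=h^1(E)=0$; a general divisor class of degree one less than the genus has this property. Move $E$ in its class so that it has multiplicity $-1$ at $p$. Since $h^1(E)=0$, there is a vector $y$ of rational functions such that
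\[
y-\frac{u_l(t)}{\nu-\mu_l(t)}\quad\text{vanishes at }p,
\]
and such that the entries of $y$ are sections of $\cO(E)$ away from $p$.

The vector $v=(\nu I-B(t))y$ is regular at $p$. Its entries therefore lie in $H^0(E+p+D_\infty)$, which has dimension at most $j+1$. So the values of $v$ lie in a fixed complex subspace of dimension at most $j+1$. Along the branch, for real $t>0$,
\[
u_i^Tv=(\nu-\mu_i)\,u_i^Ty=\delta_{il}+o\big(t^{\min(e_i,\omega)}\big),
\]
where the error is zero if $e_i=\omega=\infty$. The real part of $v$ satisfies the same estimates, and it lies in a fixed real subspace of dimension at most $2j+2\le4\kappa+2$. If $\Delta\neq\emptyset$, apply \eqref{eq:correct} to this real part. The change is $o(t^\omega)$, and it removes the error for $i\in\Delta$. For $i\notin\Delta$ the error remains $o(t^{e_i})$. This proves the claim.

\medskip
Let $G$ and $W$ have the columns $\gamma_l^{1/2}u_l$ and $\gamma_l^{1/2}v_l$, respectively, for $e_l<\infty$. Then $A=GG^T$, and \eqref{eq:approx} says that $W=G(I+o(1))$. Hence $A=WMW^T$ for a symmetric matrix $M=I+o(1)$. For small $t$, this matrix is diagonally dominant. It is thus a sum of positive semidefinite matrices, each supported on at most two indices. This gives \eqref{eq:width} with $k=2(5\kappa+2)$.
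\end{proof}

\subsection{Examples}

\begin{exam}
An SDC tuple has width at most one, with the rows of $P^{-1}$ as the $V_l$. Any pair also has width at most one, because the positive semidefinite part of its span is generated by at most two matrices. In both cases \eqref{eq:lift} is a second-order cone description.\hfill$\diamond$
\end{exam}

\begin{exam}
Suppose that the $C_i$ span $\Sy^n$. A decomposition \eqref{eq:width} of $vv^T$ forces $v^T$ into the row space of some $V_l$. Finitely many proper subspaces do not cover $\R^n$, so $w(C)=n$. As $\cS(C)$ is affinely equivalent to a slice of $\Sy^{n+1}_+$, we recover the equality $\sx\Sy^{n+1}_+=n+1$ of \cite{Fa,Av}. With three matrices this argument stops at $n=2$.\hfill$\diamond$
\end{exam}

\section{Constructing triples that need large blocks}\label{sec:lower}

\begin{theo}\label{theo:lower}
Let $k\ge1$ and $n\ge(1200k)^2$. There are $B_0,B_1\in\Sy^n$ and a continuous function $\mu(t)>1$, defined near $0$, such that for every sufficiently small $\varepsilon>0$ the matrices
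\[
A(t)=\mu(t)I-B_0-tB_1\qquad(0<t<\varepsilon)
\]
are positive semidefinite and form a set of width greater than $k$. In particular, $\sx\cS(I,B_0,B_1)\ge k+2$.
\end{theo}

The two largest distinct eigenvalues of our pencil will lie on curves $\cX$ and $\cY$ that have high contact at $t=0$. We couple their eigenspaces at many nonreal points. The coupling forces every relation among $k$ linear functionals on the first eigenspace to hold very accurately on the second. A decomposition \eqref{eq:width} then cannot produce the gap between the two eigenvalues.

Throughout this section,
\[
j=1200k,\qquad d=10j,\qquad D=6d,\qquad r=8k,\qquad g=\tfrac12(d-1)(d-2).
\]

\subsection{Two curves with high contact}

Let $B(t)=B_0+tB_1$ be a real symmetric pencil of size $d$. Suppose that the projective curve $\det(\lambda_2I-\lambda_0B_0-\lambda_1B_1)=0$ is smooth, hence irreducible of genus $g$. We use the affine coordinates $(1:t:\mu)$. The kernel of the matrix is a line at each point of the curve. Let $L$ be the dual of this line bundle, so that linear functions of the eigenvector are sections of $L$. The matrix gives a resolution $0\to\cO(-1)^d\to\cO^d\to L\to0$ on the projective plane. Therefore
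\[
\chi(L)=d,\qquad h^0(L(j))=(j+1)d .
\]

\begin{lemm}\label{lem:curves}
There are such pencils $B_\cX,B_\cY$, with smooth curves $\cX,\cY$ and line bundles $L_\cX,L_\cY$, together with numbers $\beta_1,\ldots,\beta_{5d}\in(0,1)$, integers $J_0<J$ with $J\ge5g$, and points $q_i=(\zeta_i,\eta_i)\in\cX$, $1\le i\le J$, with the following properties.
\begin{enumerate}[\rm(a)]
\item The $\zeta_i$ are distinct, $\operatorname{Im}\zeta_i>0$, and $B_\cX(\zeta_i)$ has simple spectrum.
\item For $i\le J_0$, the point $q_i$ lies on $\cY$ and $B_\cY(\zeta_i)$ has simple spectrum. No nonzero section of $L_\cY(j)$ vanishes at all of $q_1,\ldots,q_{J_0}$.
\item For $i>J_0$, the number $\eta_i$ is one of $\beta_1,\ldots,\beta_{5d}$.
\item The largest eigenvalues $\mu_\cX(t),\mu_\cY(t)$ are simple and exceed $1$ for real $t$. Their difference $\gamma=\mu_\cX-\mu_\cY$ satisfies $0<\gamma(t)=O(t^{2jd+1})$ as $t\to0^+$.
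\end{enumerate}
\end{lemm}

\begin{proof}
Consider the real ternary forms $f$ of degree $d$ with $f(0,0,1)=1$ and the following property. For every real unit vector $(\lambda_0,\lambda_1)$, the roots of $f(\lambda_0,\lambda_1,\cdot)$ are real and distinct, half of them above $1$ and half below $-1$. These forms make up an open set, which contains
\[
\prod_{i=1}^{d/2}\big(\lambda_2^2-(i+1)^2(\lambda_0^2+\lambda_1^2)\big).
\]
Those that define smooth curves form a nonempty open subset $\mathcal H$. Choose $f_\cY\in\mathcal H$ and obtain $B_\cY$ from Lemma \ref{lem:known}(ii).

Put $J_0=(j+1)d$. A nonzero section of $L_\cY(j)$ has finitely many zeros. We can therefore choose $q_1,\ldots,q_{J_0}\in\cY$ successively, each imposing a new condition on these sections. In doing so we take distinct $\zeta_i$ in the upper half-plane at which $B_\cY$ has simple spectrum. This gives (b).

Real polynomials $h(t,\mu)$ of degree less than $d$ form a space of dimension greater than $5jd$. The conditions
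\[
h(q_i)=0\quad(i\le J_0),\qquad h(t,\mu_\cY(t))=O(t^{2jd+1})
\]
amount to $4jd+2d+1<5jd$ real linear equations. Take a nonzero solution. Since $\cY$ is irreducible of degree $d$, the function $h(t,\mu_\cY(t))$ is not identically zero. Choose the sign of $h$ so that this function is positive for small $t>0$. For small $\tau>0$, the form
\[
f_\cX=f_\cY-\tau\lambda_0^d\,h(\lambda_1/\lambda_0,\lambda_2/\lambda_0)
\]
lies in $\mathcal H$, and the polynomials $f_\cX(1,\zeta_i,\cdot)$, $i\le J_0$, have simple roots. Moreover, $\mu_\cY(0)$ is still the largest root at $t=0$. Obtain $B_\cX$ from Lemma \ref{lem:known}(ii). The value $f_\cX(1,t,\mu_\cY(t))$ is negative and is $O(t^{2jd+1})$ for small $t>0$. Since the roots are simple, (d) follows.

For $\beta\in(0,1)$, the polynomial $f_\cX(1,\cdot,\beta)$ has degree $d$ and no real root. For all but finitely many $\beta$, its roots are simple and avoid any prescribed finite set. We can thus choose $\beta_1,\ldots,\beta_{5d}$ successively so that each supplies $d/2$ new points satisfying (a) and (c). Then $J>5d^2/2\ge5g$.
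\end{proof}

\subsection{Generic coupling matrices}

Put $B'(t)=\diag(B_\cY(t),\beta_1,\ldots,\beta_{5d})$, a pencil of size $D$. Choose eigenvectors $\xi_i\in\C^d$ of $B_\cX(\zeta_i)$ and $\xi_i'\in\C^D$ of $B'(\zeta_i)$ for the eigenvalue $\eta_i$. For $i\le J_0$, take $\xi'_i$ in the first $d$ coordinates. For $i>J_0$, take it to be one of the last $5d$ coordinate vectors.

We consider functions of the form
\begin{equation}\label{eq:S}
\begin{aligned}
S(t,\xi)&=\sum_{a=1}^d(\mathbf e_a^T\xi)\,S_a+\sum_{i=1}^J\frac{\xi_i^*\xi}{t-\bar\zeta_i}\,G_i &&(\xi\in\C^d),\\
S'(t,\xi')&=\sum_{a=1}^D(\mathbf e_a^T\xi')\,S'_a+\sum_{i=1}^J\frac{\xi_i'^*\xi'}{t-\bar\zeta_i}\,G'_i &&(\xi'\in\C^D),
\end{aligned}
\end{equation}
with coefficients $S_a,G_i,S_a',G_i'\in\C^{k\times r}$. Put $H_i=S(\zeta_i,\xi_i)$ and $H_i'=S'(\zeta_i,\xi_i')$. Let $T=(T_i)$ and $U=(U_i)$ be $J$-tuples in $\mathrm{GL}_r(\C)$. We call $(S,S')$ \textit{compatible} with $(T,U)$ if
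\begin{equation}\label{eq:comp}
G'_i=G_iU_i,\qquad H'_iT_i=-H_i\qquad(1\le i\le J).
\end{equation}

When $\xi$ ranges over the eigenlines of $\cX$, the expression $\xi_i^*\xi/(t-\bar\zeta_i)$ is a rational section of $L_\cX$. It has a simple pole at $\bar q_i$ and no other pole. Indeed, it is regular at infinity, and $t$ is a local coordinate at the $d$ points over $\bar\zeta_i$. Also, $\xi_i^*$ is a left eigenvector of $B_\cX(\bar\zeta_i)$, so it annihilates the eigenlines at exactly those of these points that differ from $\bar q_i$. The same statement holds on $\cY$ for $\xi_i'$ with $i\le J_0$.

It follows that the $d+J$ scalar sections occurring in $S$ are linearly independent. So $S$ is determined by its $r$ columns, regarded as sections of $\cL^k$, where
\[
\cL=L_\cX(\bar q_1+\cdots+\bar q_J),\qquad \chi(\cL)=d+J\ge5g .
\]
Up to nonzero scalars, the values of $S$ at $q_i$ and $\bar q_i$ are $H_i$ and $G_i$. Let $\cN\subseteq\cL^k$ be the subsheaf generated by the columns, let $\rho$ be its rank, and put
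\[
c(S)=\rho\deg\cL-\deg\cN .
\]

The following count is in the spirit of Lange's bound for subbundles of a general vector bundle \cite{La}.

\begin{lemm}\label{lem:count}
There is $T\in\mathrm{GL}_r(\C)^J$ such that $c(S)\le57kd$ for every pair $(S,S')$ compatible with $(T,T^*)$, where $T^*=(T_i^*)$.
\end{lemm}

\begin{proof}
We first let $T$ and $U$ vary independently. Fix $\rho$, a value $c=c(S)>57kd$, and the ranks of all $G_i$ and $H_i$. There are finitely many choices, since $c\le k\deg\cL$. By Lemma \ref{lem:sheaf}(i),
\[
\sigma:=\sum_i(\rk G_i+\rk H_i)\ge2\rho J-c .
\]
We bound the complex dimension of the set of compatible quadruples $(S,S',T,U)$ with these invariants.

The choices of $S$ form a constructible set, parametrized by a point $\cN$ of a Quot scheme and $r$ sections generating $\cN$. By Lemma \ref{lem:sheaf}(ii) and (iii), its dimension is at most
\[
k^2+kc+r\big(\rho(d+J)-\tfrac34c\big).
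\]

Fix $S$. By \eqref{eq:comp}, the columns of $G_i'$ lie in the range of $G_i$, and those of $H_i'$ lie in the range of $H_i$. The function $S'$ is determined by the $S'_a$ and the $G_i'$. It is also determined by the $S_a'$ and the $H_i'$. To see this, note that the matrix
\[
\Big[\frac{\xi_i'^*\xi_l'}{\zeta_l-\bar\zeta_i}\Big]_{i,l}
\]
is nonsingular: multiplied by $\mathbf i=\sqrt{-1}$, it is the Gram matrix of the independent functions $s\mapsto e^{\mathbf i\zeta_ls}\xi_l'$ in $L^2((0,\infty),\C^D)$. Hence $S'$ lies in a linear space of dimension at most
\[
r\Big(kD+\min\Big\{\sum_i\rk G_i,\ \sum_i\rk H_i\Big\}\Big)\le r(kD+\sigma/2).
\]

Fix $S'$ as well. Since $\rk H_i'=\rk H_i$, equations \eqref{eq:comp} impose $r\sigma$ independent linear conditions on $(T,U)$. The total dimension, minus $2Jr^2$, is thus at most
\begin{align*}
k^2+kc+r\big(\rho(d+J)-\tfrac34c+kD-\tfrac12\sigma\big)
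&\le k^2+kc+8k\big(7kd-\tfrac14c\big)\\
&=k(k+56kd-c)<0 .
\end{align*}

So the pairs $(T,U)$ that admit a compatible pair with $c(S)>57kd$ lie in the zero set of a nonzero polynomial. A nonzero polynomial cannot vanish at $(T,T^*)$ for all invertible $T$.
\end{proof}

Fix such a $T$. The next lemma transfers the relations among the rows of $S$ from $\cX$ to $\cY$. We regard eigenvectors of $B_\cY$ as vectors in $\C^d\oplus0\subset\C^D$.

\begin{lemm}\label{lem:transfer}
Let $(S,S')$ be compatible with $(T,T^*)$. After a common permutation of their rows, there are a nonzero form $b$ of degree $j$ and a $(k-\rho)\times k$ matrix $F=[\,F_0\ \ bI\,]$ of forms of degree $j$ such that
\[
FS=0\ \text{ on }\cX,\qquad FS'=0\ \text{ on }\cY .
\]
\end{lemm}

\begin{proof}
By Lemma \ref{lem:sheaf}(i), we may assume $[\,-\Phi\ \ I\,]S=0$. Here the poles of $\Phi$ are bounded by an effective divisor $E$ on $\cX$ with
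\[
\deg E=c(S)\le570kj<\tfrac12(j+1)(j+2).
\]
Hence some nonzero form $b$ of degree $j$ vanishes on $E$, with multiplicities. The entries of $-b\Phi$ are global sections of $\cO_\cX(j)$. As $\cX$ is a plane curve, they are restrictions of forms of degree $j$. These forms define $F_0$, and $FS=0$ on $\cX$.

Evaluation at $q_i$ and $\bar q_i$ gives $F(q_i)H_i=0$ and $F(\bar q_i)G_i=0$. By \eqref{eq:comp},
\[
F(q_i)H_i'=0,\qquad F(\bar q_i)G_i'=0 .
\]
On $\cY$, the terms of $S'$ with $i>J_0$ vanish. The second equation removes the remaining poles of $FS'$, so its entries are global sections of $L_\cY(j)$. By the first equation they vanish at $q_1,\ldots,q_{J_0}$. They are zero by Lemma \ref{lem:curves}(b).
\end{proof}

\subsection{The algorithm}

We now realize the conditions \eqref{eq:comp} by a Hermitian pencil of size $n_0=r(d+D)$. The construction conjugates by Blaschke--Potapov factors. This device is familiar as dressing in integrable systems; compare also Vinnikov's elementary transformations of determinantal representations \cite{Vi}.

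\begin{algo}\label{alg:dress}
Constructing the Hermitian pencil.

\smallskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Input}: The pencils $B_\cX,B'$ and the data $\zeta_i,\xi_i,\xi_i',T_i$ chosen above.

\textsc{Output}: A Hermitian pencil $B(t)$ of size $n_0$.
\begin{enumerate}[\it Step 1:]
\item Put $\Theta_0=I$ and
\[
\widehat B(t)=\diag\big(B_\cX(t)\otimes I_r,\ B'(t)\otimes I_r\big),\qquad
R_i=\begin{bmatrix}\xi_i\otimes I_r\\ \xi_i'\otimes T_i\end{bmatrix}.
\]
\item For $i=1,\ldots,J$, let $P_i$ be the orthogonal projection onto the range of $\Theta_{i-1}(\zeta_i)R_i$, and put
\[
\Theta_i(t)=\Big(I-P_i+\frac{t-\zeta_i}{t-\bar\zeta_i}P_i\Big)\Theta_{i-1}(t).
\]
\item With $\Theta=\Theta_J$, return $B(t)=\Theta(t)\widehat B(t)\Theta(t)^{-1}$.
\end{enumerate}
\end{minipage}}
\end{algo}

\begin{lemm}\label{lem:dress}
The output has the form $B(t)=B_0+tB_1$ with $B_0,B_1$ Hermitian. The matrix $\Theta(t)$ is unitary for real $t$. For every $W\in\C^{k\times n_0}$, the functions
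\begin{equation}\label{eq:W}
S(t,\xi)=W\Theta(t)\begin{bmatrix}\xi\otimes I_r\\0\end{bmatrix},\qquad
S'(t,\xi')=W\Theta(t)\begin{bmatrix}0\\ \xi'\otimes I_r\end{bmatrix}
\end{equation}
have the form \eqref{eq:S} and are compatible with $(T,T^*)$.
\end{lemm}

\begin{proof}
The $i$th factor is holomorphic and invertible away from $\zeta_i$ and $\bar\zeta_i$, and $\Theta_i(\bar t)^*\Theta_i(t)=I$. In particular, $\Theta$ is unitary on $\R$.

Suppose that $Q(t)=\Theta_{i-1}\widehat B\Theta_{i-1}^{-1}$ is a Hermitian linear pencil. Since $\widehat B(\zeta_i)R_i=\eta_iR_i$, the range of $P_i$ is invariant under $Q(\zeta_i)$. Hence, for a constant matrix $K$,
\[
(I-P_i)Q(t)P_i=(t-\zeta_i)K,\qquad P_iQ(t)(I-P_i)=(t-\bar\zeta_i)K^* .
\]
Conjugation by the $i$th factor replaces these blocks by $(t-\bar\zeta_i)K$ and $(t-\zeta_i)K^*$. It leaves the diagonal blocks unchanged. The first assertion follows by induction.

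By construction, $\Theta(\zeta_i)R_i=0$. Also $\Theta(\infty)=I$, and the only poles of $\Theta$ are simple poles at the $\bar\zeta_i$. The residue at $\bar\zeta_i$ is a left multiple of $P_i\Theta_{i-1}(\bar\zeta_i)$, and hence of
\[
R_i^*\Theta_{i-1}(\zeta_i)^*\Theta_{i-1}(\bar\zeta_i)=R_i^* .
\]
Thus $\Theta(t)=I+\sum_iK_iR_i^*/(t-\bar\zeta_i)$ for constant matrices $K_i$. Substitution in \eqref{eq:W} gives \eqref{eq:S} with $G_i=WK_i$ and $G_i'=G_iT_i^*$. Finally, $H_i+H_i'T_i=W\Theta(\zeta_i)R_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Take $B$ from Algorithm \ref{alg:dress} and put $A(t)=\mu_\cX(t)I-B(t)$. By Lemma \ref{lem:curves}(d), $A(t)\succeq0$ for small $t>0$. We first show that there is no decomposition
\begin{equation}\label{eq:herm}
A(t)=\sum_{l=1}^NW_l^*M_l(t)W_l,\qquad M_l(t)\succeq0\quad(0<t<\varepsilon),
\end{equation}
with fixed $W_l\in\C^{k\times n_0}$. Suppose there is one. We may take the rows of each $W_l$ orthonormal, and then $\|M_l(t)\|\le\|A(t)\|=O(1)$. Let $\xi(t)$ and $\xi'(t)$ be unit eigenvectors of $B_\cX(t)$ and $B_\cY(t)$ for their largest eigenvalues.

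Fix $l$ and write $M=M_l(t)$. Let $S,S'$ be given by \eqref{eq:W} with $W=W_l$, evaluated at $\xi(t)$ and $\xi'(t)$. Take $b$ and $F$ from Lemma \ref{lem:transfer}, in affine coordinates. The matrix $A(t)$ annihilates $\Theta(t)\left[\begin{smallmatrix}\xi(t)\otimes I_r\\0\end{smallmatrix}\right]$, and every summand of \eqref{eq:herm} is positive semidefinite. Therefore
\[
M^{1/2}S=0 .
\]
For small $t>0$, the matrix $S$ has rank $\rho$. Since $j<d$, the form $b$ does not vanish identically on $\cX$, and B\'ezout's theorem gives $\ord b(t,\mu_\cX(t))\le jd$. So the rows of $F(t,\mu_\cX(t))$ form a basis of the left kernel of $S$, and
\[
M^{1/2}=Z\,F(t,\mu_\cX(t))
\]
for some matrix $Z$. Comparing the last $k-\rho$ columns gives $\|Z\|=O(t^{-jd})$. (If $\rho=k$, then $M=0$.) Since $F(t,\mu_\cY(t))S'=0$ and $S'$ is bounded,
\[
\|M^{1/2}S'\|=\big\|Z\big(F(t,\mu_\cX(t))-F(t,\mu_\cY(t))\big)S'\big\|=O\big(t^{-jd}\gamma(t)\big).
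\]

The columns of $\Theta(t)\left[\begin{smallmatrix}0\\ \xi'(t)\otimes I_r\end{smallmatrix}\right]$ are unit eigenvectors of $A(t)$ with eigenvalue $\gamma(t)$. Evaluating \eqref{eq:herm} at one of them gives
\[
\gamma(t)=O\big(t^{-2jd}\gamma(t)^2\big).
\]
This contradicts $0<\gamma(t)=O(t^{2jd+1})$.

Now regard $z^*A(t)z$ as a real form on $\C^{n_0}=\R^{2n_0}$. A real decomposition \eqref{eq:width} would read
\[
z^*A(t)z=\sum_l(\operatorname{Re}W_lz)^TM_l(t)(\operatorname{Re}W_lz),\qquad W_l\in\C^{k\times n_0}.
\]
Averaging this identity at $z$ and $\mathbf iz$ gives a decomposition of the form \eqref{eq:herm}. Hence the real width exceeds $k$. The real dimension is $2n_0=112kd=1344000k^2<(1200k)^2$. To reach dimension $n$, pad $B_0$ and $B_1$ with zeros. This keeps $A(t)$ positive semidefinite and cannot decrease the width. The last assertion follows from Theorem \ref{theo:equiv}.
\end{proof}

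\subsection{Consequences for quadratic programs}

The two-trust-region subproblem of Celis, Dennis and Tapia \cite{CDT} minimizes a quadratic function over the intersection of a ball and an ellipsoid. A single instance of it already shows the obstruction.

\begin{coro}\label{coro:cdt}
Let $k\ge1$ and $n\ge(1200k)^2$. There are $C_0,C_2\in\Sy^n$ with $C_2\succ0$ for which the following holds. Let
\[
\mathcal D=\{(x,z):\ x^TC_0x\le z,\ \ \|x\|^2+2x_1\le0,\ \ x^TC_2x+2x_2\le0\},
\]
and let $\mathcal D_{\rm Shor}$ be the set of $(x,z)$ for which some $X\succeq xx^T$ satisfies
\[
\tr C_0X\le z,\qquad \tr X+2x_1\le0,\qquad \tr C_2X+2x_2\le0 .
\]
If $\mathcal D\subseteq\cT\subseteq\mathcal D_{\rm Shor}$, then every lift of $\cT$ has a block of size at least $k$.
\end{coro}

\begin{proof}
With the matrices of Theorem \ref{theo:lower}, put $C_0=-B_0$ and $C_2=\theta I-B_1$, where $\theta>\|B_1\|$. Then $A=A(t)=C_0+\alpha I+tC_2$, where $\alpha=\mu(t)-\theta t$ is positive for small $t>0$. For any $a\in\R^n$, put
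\[
\ell(x,z)=z-2\alpha x_1-2tx_2-2a^TAx+a^TAa .
\]
On $\mathcal D_{\rm Shor}$ we have $\ell\ge\tr AX-2a^TAx+a^TAa\ge0$.

Near the origin, the points where both constraints are active form a manifold $\cM$ of codimension two. On $\cM$ we have $\ell(x,x^TC_0x)=(x-a)^TA(x-a)$. Suppose that $\cT$ has a lift with blocks of size at most $s$. By Lemma \ref{lem:lift}, the matrices $A(t)$ have width at most $(s-1)+2$. Hence $k<s+1$.
\end{proof}

The determinant of the pencil in Algorithm \ref{alg:dress} has repeated factors, so our triples are not generic. Nevertheless, they rule out small-block descriptions whose size depends only on $n$, even for generic or rational data.

\begin{coro}\label{coro:open}
Let $k\ge1$ and $n\ge(1200k)^2$. For every $N$ there is a nonempty open set of triples $C$ in $\Sy^n$ for which $\cS(C)$ has no lift with at most $N$ blocks, all of size at most $k+1$.
\end{coro}

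\begin{proof}
Otherwise the triple $(I,B_0,B_1)$ of Theorem \ref{theo:lower} is a limit of triples having such lifts. By Lemma \ref{lem:lift}, each of these satisfies \eqref{eq:width} with $(k+1)N$ matrices $V_l$. We may take their rows orthonormal and pass to a subsequence along which they converge. Note that $\|M_l\|\le\|A\|$ in \eqref{eq:width}. Every positive definite combination of $I,B_0,B_1$ therefore has a decomposition with the limiting $V_l$. By the same bound, so does every positive semidefinite combination. This contradicts Theorem \ref{theo:lower}.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

Simultaneous diagonalization via congruence reduces Shor's relaxation to blocks of size two, and blocks of that size suffice for every pair of matrices. For three matrices, the worst-case block size has order exactly $\sqrt n$. In particular, no normal form for triples can yield lifts of $\cS(C)$ with blocks of bounded size, even if it adds arbitrarily many variables.

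We have not tried to optimize the constants, and two questions remain. First, Theorem \ref{theo:upper} uses compactness, and we do not know whether polynomially many blocks of size $O(\sqrt n)$ suffice. Second, the lower bound holds for every fixed $m\ge3$, since one may add zero matrices, but the proof of the upper bound relies on plane curves. We do not know the correct order for $m\ge4$.

\section*{Appendix A}

\begin{lemm}\label{lem:krein}
Let $\mathcal K$ be a finite product of positive semidefinite cones, and let $\mathcal E$ be the span of a subset of $\mathcal K$. A linear functional on $\mathcal E$ that is nonnegative on $\mathcal E\cap\mathcal K$ has the form $M\mapsto\sum_l\tr(Z_lM_l)$ with all $Z_l\succeq0$.
\end{lemm}

\begin{proof}
Let $M^\circ$ be the sum of a basis of $\mathcal E$ chosen from $\mathcal K$. For every $M\in\mathcal E$, the range of $M_l$ lies in that of $M_l^\circ$. After restricting to these ranges, $M^\circ$ is an interior point of the cone. By Krein's extension theorem, equivalently conic duality under Slater's condition, the functional extends to one that is nonnegative on the whole restricted cone. This cone is self-dual, which gives the $Z_l$.
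\end{proof}

\begin{lemm}\label{lem:sheaf}
Let $\cL$ be a line bundle on a smooth projective complex curve of genus $g$, with $\chi=\chi(\cL)\ge5g$. Let $\cN\subseteq\cL^k$ be a subsheaf of rank $\rho$, and put $c=\rho\deg\cL-\deg\cN$.
\begin{enumerate}[\rm(i)]
\item After a permutation of coordinates, there are an effective divisor $E$ of degree $c$ and a $(k-\rho)\times\rho$ matrix $\Phi$ of rational functions, with poles bounded by $E$, such that $[\,-\Phi\ \ I\,]$ annihilates $\cN$. At each point $q$, the map $\cN\to\cL^k$ has rank at least $\rho-\operatorname{mult}_qE$.
\item The Quot scheme of subsheaves with the given $\rho$ and $c$ has dimension at most $k^2+kc$.
\item If $\cN$ is generated by its global sections, then $h^0(\cN)\le\rho\chi-\frac34c$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Order the coordinates so that the projection $\pi$ to the first $\rho$ of them is injective on $\cN$. Then $\mathcal Q=\cL^\rho/\pi\cN$ is a torsion sheaf of length $c$. Let $E$ have multiplicity $\operatorname{length}\mathcal Q_q$ at $q$. The cokernel of $\pi$ on the fibres at $q$ has dimension at most this length, which gives the rank bound. Generically, $\cN$ is the graph of a rational matrix $\Phi$, and $\Phi$ maps $\pi\cN$ into $\cL^{k-\rho}$. Since $\cL(-E)^\rho\subseteq\pi\cN$, the poles of $\Phi$ are bounded by $E$.

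(ii) There is an exact sequence $0\to\cL^{k-\rho}\to\cL^k/\cN\to\mathcal Q\to0$. We have $\dim\Hom(\cN,\mathcal Q)=\rho c$ and
\[
\dim\Hom(\cN,\cL)\le\dim\Hom(\cL^\rho,\cL)+\dim\operatorname{Ext}^1(\mathcal Q,\cL)=\rho+c .
\]
So the tangent space at $\cN$ has dimension at most $(k-\rho)(\rho+c)+\rho c\le k^2+kc$.

(iii) Consider a quotient of the Harder--Narasimhan filtration of $\cN$, of rank $\rho'$ and slope
\[
s=\deg\cL-\delta=\chi+g-1-\delta .
\]
By (i), every subsheaf of $\cL^k$ has slope at most $\deg\cL$. Applying this to the first term of the filtration gives $\delta\ge0$. The last quotient is generated by global sections, so $s\ge0$.

If $s>2g-2$, the quotient has $h^0=\rho'(\chi-\delta)$. Otherwise $\delta\ge\chi-g+1\ge4g$. In that case, twisting down by $\lfloor s\rfloor+1$ points leaves no sections, so
\[
h^0\le\rho'(s+1)=\rho'(\chi+g-\delta).
\]
In both cases $h^0\le\rho'(\chi-\frac34\delta)$. Sum over the quotients, using $\sum\rho'\delta=c$.
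\end{proof}

\end{document}
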